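\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{tikz}
\usetikzlibrary{automata,positioning}

\newtheorem{prob}{Problem}
\newcommand{\setN}{\mathbb N}
\newcommand{\setR}{\mathbb R}
\newcommand{\inv}{\textit{Inv}}
\newcommand{\true}{\mbox{\textsc{true}}}
\newcommand{\projs}{\boldsymbol{\pi}}
\newcommand{\prefix}[1]{\overline{#1}}

\title{Predictability in Timed Systems:\\ A Short Proof of PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
  We revisit the theorem of F.~Cassez and A.~Grastien that
  predictability and bounded predictability are PSPACE-complete for
  partially observable timed automata. We keep their model, in which
  every infinite run has infinitely many observable events. We 1)
  characterize non-predictability by a pair of states that an observer
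  cannot tell apart; 2) deduce the theorem from three independent
  searches in region graphs, with no product of B\"uchi automata; and
  3) show that this argument works whether Zeno runs are allowed or
  excluded (in the second case, under their assumption that time
  progress is bounded in each location). When Zeno runs are allowed,
  it also closes a gap in the original proof.
\end{abstract}

\section{Introduction}

A predictor watches the observable events of a system and raises an
alarm ahead of a fault. It must never be late, and it must stay silent
as long as the system may still run forever without the fault. Whether
both demands can be met is a property of the model, called
\emph{predictability}. This paper gives a short proof that, for timed
automata~\cite{AD94} (TA), deciding this property is PSPACE-complete.

\smallskip
\noindent{\it The Predictability Problem.}
In the automaton $Z$ of Fig.~\ref{fig-z}, the fault is $f$ and only $a$
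is observable. Before time $1$ the system may move silently to $l_1$,
where it performs infinitely many $a$'s in finite time. Otherwise it
stays in $l_0$, and $f$ occurs at time $2$. An alarm at time $1$ is
therefore never false and comes one time unit ahead: $Z$ is
$1$-predictable. It is not $2$-predictable, because the alarm would be
due at time $0$, when $f$ can still be avoided.

\begin{figure}[hbtp]
  \centering
  \begin{tikzpicture}[thick,node distance=3.4cm,on grid,auto,initial text={}]
    \small
    \node[state,initial above,label=below:{$[z\leq 2]$}] (a) {$l_0$};
    \node[state,left=of a,label=below:{$[z<1]$}] (b) {$l_1$};
    \node[state,right=of a,label=below:{$[x\leq 1]$}] (c) {$l_f$};
    \path[->] (a) edge node[swap] {$d$} (b)
              (b) edge[loop left] node {$a$} (b)
              (a) edge node {$z=2,\ f,\ x:=0$} (c)
              (c) edge[loop right] node {$a,\ x:=0$} (c);
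  \end{tikzpicture}
  \caption{The Timed Automaton $Z$.}
  \label{fig-z}
\end{figure}

\noindent{\it Related Work.}
For finite automata, predictability is due to S.~Genc and
S.~Lafortune~\cite{GL09}. It is decided by inspecting pairs of states
in the \emph{twin plant}, a construction from fault
diagnosis~\cite{JHCK01,YL02}. Conditions of this kind appear
in~\cite{GL09}, in~\cite[Section~4.2]{CG13}, and in the work of
A.~Grastien~\cite[Theorem~8]{Gra15} and
K.~Zhang~\cite[Theorem~4.1]{Zha21}. S.~Tripakis~\cite{Tri02} carried
the twin plant over to TA to study diagnosability.

F.~Cassez and A.~Grastien~\cite{CG13} defined the two problems
considered here, and their PSPACE-completeness is Theorem~4 of that
paper. We know of no other proof. Their upper bound departs from the
method for finite automata. It pads the finite words that precede a
fault into infinite words, and shows that the padding is harmless
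(their Lemma~2). It then builds a two-layer B\"uchi automaton for the
padded words, multiplies it by a third copy of the system, identifies
the language of the product (their Lemma~3), and tests it for
emptiness.

\smallskip
\noindent{\it Our Contribution.}
We show that all these steps can be dropped, because the condition on
pairs of states already suffices in dense time. Prediction fails when
two runs have the same observation, one is close to a fault, and the
other can avoid faults forever. Only the \emph{pasts} of the two runs
need to agree. The construction of~\cite{CG13} goes on to play both
\emph{futures} along a common timed word, which is what calls for the
padding and the second layer. We stop the twin plant at the pair of
states and examine each future alone. Both answers depend only on the
region of the pair, so the searches can be run one after the other.

Separating the futures also matters for correctness. The definition
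in~\cite{CG13} allows Zeno runs, and a Zeno future can use up its time
before the other future reaches the fault. The product of~\cite{CG13}
gives a wrong answer on $Z$ for this reason.

Our tools are standard: the twin plant, the regions of R.~Alur and
D.~Dill~\cite{AD94}, and the use of an extra clock to test a deadline
region by region, as in~\cite{ACD93}. Regions also underlie the
emptiness test invoked in~\cite{CG13}. We prove what we need about
them, so the upper bound relies only on Savitch's theorem and on
solving difference constraints. The lower bound is the reduction
of~\cite{Tri02,CG13}, adjusted so that its instances meet all the
standing assumptions of~\cite{CG13}.

\smallskip
\noindent{\it Organization of the Paper.}
Section~\ref{sec-prelim} fixes notation. Section~\ref{sec-problems}
contains the problems, the lower bound and the condition on pairs of
states. Section~\ref{sec-ta} proves the theorem, treats time-divergence
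and returns to $Z$. The Appendix proves the classical lemma on regions.

\section{Preliminaries}\label{sec-prelim}

\subsection{Clock Constraints and Timed Words}
A \emph{valuation} of a finite set $X$ of clocks is a map
$v:X\to\setR_{\geq0}$. We write $v+\delta$ for $v$ with all clocks
increased by $\delta$, and $v[r]$ for $v$ with the clocks of
$r\subseteq X$ set to $0$. A \emph{constraint} is a conjunction of
comparisons $x\bowtie c$, where $c\in\setN$ and
${\bowtie}\in\{<,\leq,=,\geq,>\}$. All integers are written in binary.

A \emph{timed word} $\delta_0a_1\delta_1a_2\cdots$ alternates delays in
$\setR_{\geq0}$ and events, and ends with a delay if it is finite. Its
\emph{duration} is the sum of its delays. Its \emph{prefixes} are the
words $\delta_0a_1\cdots a_n\delta$ with $0\leq\delta\leq\delta_n$. For
a set $W$ of timed words, $\prefix{W}$ is the set of their prefixes.

\subsection{Timed Automata}
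A TA $A=(L,l_0,X,\Sigma,E,\inv)$ has finite sets of locations $L$,
clocks $X$, events $\Sigma$ and transitions $E$, and an initial
location $l_0$. A transition $(\ell,g,a,r,\ell')$ carries a constraint
$g$, a label $a\in\Sigma\cup\{\varepsilon\}$ and a set $r\subseteq X$.
The invariant $\inv(\ell)$ is a constraint made of upper bounds.

A \emph{state} is a pair $(\ell,v)$ with $v\models\inv(\ell)$, and the
initial state is $(l_0,\mathbf 0)$. There are two kinds of moves
between states: a \emph{delay} from $(\ell,v)$ to $(\ell,v+\delta)$
with $\delta\geq0$, and a \emph{discrete move} from $(\ell,v)$ to
$(\ell',v[r])$ with $(\ell,g,a,r,\ell')\in E$ and $v\models g$. In the
second case $a$ is \emph{enabled} in $(\ell,v)$.

A \emph{run} is a sequence of consecutive moves, in which delays may be
split or merged freely. It starts in the initial state unless we say
otherwise. An \emph{infinite run} has infinitely many discrete moves.
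It is \emph{Zeno} if its duration is finite and \emph{time-divergent}
otherwise. The \emph{trace} of a run lists its events and the time
elapsed between them, omitting $\varepsilon$.

\subsection{Product of Timed Automata}
Fix a set $\Sigma_o\subseteq\Sigma$ of \emph{observable} events, and
call all other labels \emph{hidden}. The projection $\projs$ erases the
hidden events of a timed word and adds up adjacent delays. The
\emph{observation} of a finite run is the projection of its trace.

The \emph{twin plant} $B\times B$ of a TA $B$ consists of two copies of
$B$ with disjoint clocks. Its locations are pairs of locations, subject
to both invariants. A transition is either a hidden transition of one
copy, or a joint step of two transitions, one in each copy, with the
same observable label. The states of $B\times B$ are thus the pairs
$(s,t)$ of states of $B$, and its size is polynomial in that of $B$.

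\subsection{Regions}
Let $B$ be a TA with clocks $X$, and let $K\in\setN$ bound its
constants. Let $x_0$ be a dummy clock whose value is always $0$. The
integers $-K,\dots,K$ cut $\setR$ into $4K+3$ points and open
intervals. The \emph{table} of a valuation $v$ records which of these
contains $v(x)-v(x')$, for all $x,x'\in X\cup\{x_0\}$. A \emph{region}
is a class of states with the same location and table. It is written
with a number of bits polynomial in $|B|$ and $\log K$.

The next lemma is classical~\cite{AD94}; regions that record
differences are used, e.g., in~\cite{BDFP04}.

\begin{lemma}\label{lem-reg}
  Let $\sigma$ be a region and $D$ a set of transitions of $B$. Each of
  the following properties of a state $s$ depends only on the region
  of $s$:
  \begin{itemize}
  \item some run from $s$ reaches $\sigma$;
  \item some run from $s$ takes transitions of $D$ infinitely often.
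  \end{itemize}
  The regions can be enumerated, and both properties decided, in space
  polynomial in $|B|$ and $\log K$.
\end{lemma}

\section{Predictability Problems}\label{sec-problems}

We are given a TA $A$, a set $\Sigma_o$, an event $f\in\Sigma$ and a
bound $\Delta\in\setN$. The standing assumptions of~\cite{CG13} are:
\begin{description}
\item[(A1)] every infinite run has infinitely many observable events;
\item[(A2)] time progress is bounded in each location;
\item[(A3)] every $f$-transition resets a dedicated clock $x$ and
  enters a location $l_f$, which has invariant $x\leq1$ and a loop
  $(l_f,\true,a,\{x\},l_f)$ for each $a\in\Sigma_o$;
\item[(A4)] the minimum time $\kappa(A)$ needed to enable $f$ is
  finite, and $\Delta\leq\kappa(A)$.
\end{description}
We assume (A1) throughout, so that infinite runs have infinite traces.
The other three are mentioned where they matter.

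\subsection{$\Delta$-Predictability}
Let $N$ be $A$ without its $f$-transitions, so that the runs of $N$ are
the non-faulty runs of $A$. A state $s$ is
\begin{itemize}
\item \emph{$\Delta$-near} if a run of $N$ of duration at most $\Delta$
  leads from $s$ to a state where $f$ is enabled in $A$;
\item \emph{safe} if $N$ has an infinite run from $s$.
\end{itemize}
A state may be both. Let $L_f^{-\Delta}$ be the set of traces of the
runs of $N$ that end in a $\Delta$-near state, and $L^\omega_{\neg f}$
the set of traces of the infinite runs of $N$. These are the two
languages of~\cite{CG13}. As in that paper, Zeno runs are allowed.

\begin{definition}[$\Delta$-Predictor~\cite{CG13}]\label{def-pred}
  A \emph{$\Delta$-predictor} is a partial map $P$ from finite timed
  words over $\Sigma_o$ to $\{0,1\}$ with
  \[
  P(\projs(w))=1 \text{ for all } w\in L_f^{-\Delta},\qquad
  P(\projs(w))=0 \text{ for all } w\in\prefix{L^\omega_{\neg f}}.
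  \]
  We call $A$ \emph{$\Delta$-predictable} if it has a
  $\Delta$-predictor, and \emph{predictable} if it has one for
  some~$\Delta$.
\end{definition}
Since $L_f^{-0}\subseteq L_f^{-\Delta}$, every $\Delta$-predictor is a
$0$-predictor. So $A$ is predictable iff it is $0$-predictable, as
noted in~\cite{CG13}.

\subsection{PSPACE-Hardness}
\begin{prob}[Bounded Predictability]\label{prob-bounded}\mbox{}\\
  \textsc{Input:} $A$, $\Sigma_o$, $f$ and $\Delta$.\\
  \textsc{Problem:} Decide whether $A$ has a $\Delta$-predictor.
\end{prob}
\begin{prob}[Predictability]\label{prob-pred}\mbox{}\\
  \textsc{Input:} $A$, $\Sigma_o$ and $f$.\\
  \textsc{Problem:} Decide whether $A$ has a $\Delta$-predictor for
  some $\Delta$.
\end{prob}
Problem~\ref{prob-pred} is thus the case $\Delta=0$ of
Problem~\ref{prob-bounded}. We reduce from \emph{location
reachability}: it is PSPACE-complete to decide whether a TA $B$ without
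invariants has a run to a given location $p$~\cite{AD94,CY92}.

\begin{theorem}\label{thm-hard}
  Deciding $0$-predictability is PSPACE-hard, even under (A1)--(A4).
\end{theorem}
\begin{proof}
  We build $A$ from $B$, with $\Sigma=\{a,b,f\}$ and
  $\Sigma_o=\{a,b\}$. Label all transitions of $B$ by $a$. Take a fresh
  clock $z$, and give each location $\ell$ of $B$ the invariant
  $z\leq1$ and the loop $(\ell,\true,a,\{z\},\ell)$. The loops can be
  taken at every integer time, so the same locations remain reachable.
  Add $l_f$ as in (A3), and an $f$-transition from $p$ with guard
  $\true$. Finally, to ensure (A4), add a location $q$ with invariant
  $z\leq1$, a transition $(l_0,\true,b,\{z\},q)$, and an $f$-transition
  from $q$ with guard $z=1$. Then (A1)--(A4) hold with $\Delta=0$.

  Suppose a run with trace $w$ reaches $p$. Then $w\in L_f^{-0}$. The
  run can go on by taking the loop at $p$ at once and then every time
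  unit, so $w\in\prefix{L^\omega_{\neg f}}$ too. Hence there is no
  $0$-predictor.

  If $p$ is unreachable, $f$ is only ever enabled one time unit after
  $b$. So every word of $L_f^{-0}$ contains $b$. No word of
  $L^\omega_{\neg f}$ does, as only $f$ leaves $q$. Answering $1$
  exactly when $b$ has been seen is then a $0$-predictor. The claim
  follows because PSPACE is closed under complement. \qed
\end{proof}

\subsection{Necessary and Sufficient Condition on Pairs of States}

\begin{lemma}\label{lem-pair}
  $A$ is not $\Delta$-predictable iff $N\times N$ reaches a state
  $(s,t)$ in which $s$ is $\Delta$-near and $t$ is safe.
\end{lemma}
\begin{proof}
  A predictor exists unless Definition~\ref{def-pred} assigns both
  values to one observation. It assigns $1$ to the observations of the
  runs of $N$ that end in a $\Delta$-near state. It assigns $0$ exactly
  to those of the runs of $N$ that end in a safe state: such a run
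  extends to an infinite one, and an infinite run can be cut at any
  prefix of its trace, by splitting a delay if needed.

  It remains to recall why $N\times N$ reaches $(s,t)$ iff $N$ has runs
  to $s$ and to $t$ with the same observation. A run of $N\times N$
  projects onto two such runs. Conversely, cut two such runs at their
  observable events. Corresponding pieces have the same duration and
  contain only delays and hidden moves. Interleave these hidden moves
  in order of time, keeping the order within each run, and take the
  observable events jointly. The copies share no clock, so the result
  is a run of $N\times N$ to $(s,t)$. \qed
\end{proof}

\section{Predictability for Timed Automata}\label{sec-ta}

\subsection{Checking $\Delta$-Predictability}

\begin{theorem}\label{thm-main}
  Problems~\ref{prob-bounded} and~\ref{prob-pred} are PSPACE-complete
  for TA satisfying (A1), with or without (A2)--(A4).
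\end{theorem}
\begin{proof}
  By Theorem~\ref{thm-hard}, it suffices to check the condition of
  Lemma~\ref{lem-pair} in polynomial space. Take regions with respect
  to the maximum $K$ of $1$, $\Delta$ and the constants of~$A$.

  Let $N_y$ be $N$ with an extra clock $y$ that is never tested or
  reset, and let $s^0$ be the state $s$ extended with $y=0$. Then $s$
  is $\Delta$-near iff $N_y$ has a run from $s^0$ to the set $F$ of
  states where $y\leq\Delta$ and $f$ is enabled in $A$. Membership in
  $F$ can be read from the location and the table, so $F$ is a union of
  regions.

  Let $\rho$ be a region of $N\times N$ and $(s,t)\in\rho$. The tables
  of $s$ and $t$ are subtables of the table of $\rho$, and that of
  $s^0$ is obtained by giving $y$ the entries of $x_0$. So $\rho$ alone
  determines the region $\rho_1$ of $s^0$ and the region $\rho_2$ of
  $t$. For each $\rho$ in turn, test whether:
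  \begin{enumerate}
  \item $N\times N$ has a run from its initial state to $\rho$;
  \item $N_y$ has a run from $\rho_1$ to some region of $F$;
  \item $N$ has an infinite run from $\rho_2$.
  \end{enumerate}
  By Lemma~\ref{lem-reg}, with $D$ the set of all transitions in
  test~3, this takes polynomial space.

  Test~1 says that \emph{some} pair in $\rho$ is reachable. By
  Lemma~\ref{lem-reg} again, if tests~2 and~3 both succeed then
  \emph{every} pair $(s,t)\in\rho$ has $s$ $\Delta$-near and $t$ safe,
  and otherwise no pair in $\rho$ does. Hence the condition of
  Lemma~\ref{lem-pair} holds iff some $\rho$ passes all three tests.
  \qed
\end{proof}

\subsection{Restriction to Time-Divergent Runs}
A variant considered in~\cite[Section~5.2]{CG13} keeps only the words
of infinite duration in $L^\omega_{\neg f}$. This changes only test~3,
where we use the usual ticking clock, as is done there.

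\begin{corollary}
  For TA satisfying (A1) and (A2), both problems remain PSPACE-complete
  when $L^\omega_{\neg f}$ is restricted to words of infinite duration.
\end{corollary}
\begin{proof}
  Call $t$ safe if $N$ has a time-divergent run from $t$. The proof of
  Lemma~\ref{lem-pair} is unchanged. So is that of
  Theorem~\ref{thm-hard}, whose infinite run is time-divergent.

  Add to $N_y$ the set $D$ of loops $(\ell,y=1,\varepsilon,\{y\},\ell)$
  for $\ell\in L$. Then $t$ is safe iff some run from $t^0$ takes loops
  of $D$ infinitely often. Indeed, a loop can be inserted in a
  time-divergent run after each time unit. Conversely, a run with
  infinitely many such loops has infinite duration, so by (A2)
  infinitely many discrete moves remain once the loops are erased.
  Lemma~\ref{lem-reg} decides this property from the region of $t^0$,
  which $\rho$ determines. \qed
\end{proof}

\subsection{A Simple Example}
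The automaton $Z$ of Fig.~\ref{fig-z} satisfies (A1)--(A4) with
$\Delta=\kappa(Z)=2$. With Zeno runs allowed, its initial state is both
$2$-near and safe. The initial region of the twin plant passes the
three tests, and $Z$ is not $2$-predictable.

The procedure of~\cite[Section~5.1]{CG13} answers ``predictable'' when
two B\"uchi automata, $Z_1(2)$ and $Z_2$, accept no common word. To
accept, $Z_1(2)$ must first take a copy of the $f$-transition, so its
words have duration at least $2$. The words of $Z_2$ come from infinite
non-faulty runs, so they have duration at most $1$. The intersection is
empty and the answer is wrong. Thus Lemma~3 of~\cite{CG13} fails for
Zeno runs, although by Theorem~\ref{thm-main} the complexity result
drawn from it is true. The example does not concern the time-divergent
variant.

\section{Conclusion and Future Work}
The PSPACE bound for predictability of TA follows from the same
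condition on pairs of states as for finite automata, evaluated region
by region. Our algorithm enumerates regions and is meant as a proof.
Since tests~2 and~3 each involve a single copy of the system, a natural
next step is to compute the $\Delta$-near and the safe states
symbolically, and to see how the remaining reachability query on the
twin plant performs in practice.

\appendix

\section{Proof of Lemma~\ref{lem-reg}}

We use two published facts. First, NPSPACE${}={}$PSPACE~\cite{Sav70}.
Second, satisfiability over $\setR$ of a conjunction of
\emph{difference constraints}, $\xi\bowtie c$ or $\xi-\xi'\bowtie c$
with $c$ an integer, is decidable in polynomial time by a shortest-path
computation~\cite{Dil89}.

\begin{proof}
  \noindent{\it States of one region have matching moves.}
  Let $u$ and $v$ have the same table. They satisfy the same guards and
  invariants. The valuations $u[r]$ and $v[r]$ also have the same
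  table, obtained by reading $x_0$ in place of each clock of $r$.

  Now let $\delta\geq0$. The table of $u$ determines the order, ties
  included, of the numbers $0$ and $c-u(x)$, for $x\in X$ and
  $c\in\{0,\dots,K\}$. The numbers $0$ and $c-v(x)$ are therefore
  ordered in the same way. Choose $\delta'$ in the same position among
  the latter as $\delta$ among the former. Then $\delta'\geq0$, and
  $u(x)+\delta$ and $v(x)+\delta'$ compare alike with each $c$. A delay
  does not change the differences between clocks of $X$, so $u+\delta$
  and $v+\delta'$ have the same table.

  \smallskip
  \noindent{\it The region graph.}
  Draw an edge from a region $\rho$ to a region $\rho'$, labelled by a
  transition or by ``delay'', if some state of $\rho$ has such a move
  into $\rho'$. By the above, every state of $\rho$ then has one. So
  each finite or infinite path from the region of $s$ can be followed
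  move by move from $s$, and conversely each run from $s$ gives a path.
  The graph is finite. The two properties therefore say that, from the
  region of $s$, one can reach $\sigma$, respectively a cycle with an
  edge labelled in $D$.

  \smallskip
  \noindent{\it Space.}
  A location and a table describe a region iff some nonnegative
  valuation satisfies the table and the invariant. Between regions with
  the appropriate locations, a transition with guard $g$ and reset set
  $r$ gives an edge iff some $v$ satisfies $v\in\rho$, $v\models g$ and
  $v[r]\in\rho'$. There is a delay edge iff some $v$ and $\delta\geq0$
  satisfy $v\in\rho$ and $v+\delta\in\rho'$. All these conditions are
  difference constraints in the unknowns $v(x)$ and $-\delta$. Vertices
  and edges are thus recognized in polynomial time, and the vertices
  can be enumerated in polynomial space. A path, or a path followed by
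  a cycle, can be guessed edge by edge while storing at most three
  regions. Savitch's theorem makes the search deterministic. \qed
\end{proof}

\end{document}
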